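# Certified motion planning on uncertain terrain with one short depth ray: the sharp turning threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with constant speed and minimum turning radius $r_a$, which knows its own position and heading, must reach a target among finitely many unknown planar obstacles. The obstacles have curvature at most $1/r_0$, exterior tangent discs of radius $r_0$, and a known positive separation. The start and the target have clearance at least $3r_a$. The only sensor is one steerable depth ray of finite range. We prove that collision-free arrival can be guaranteed if and only if $r_a<r_0$, however small the separation, range and steering rate are. Arrival is exact, with explicit bounds on the sensor noise and the travel time. If the separation also exceeds $2r_a$, a fixed forward ray read as a single bit suffices, and the time is linear in the distance to the target and the total perimeter of the obstacles.

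## 1 Problem Setup

We study the navigation problem of Skouloudis and Megretski [1]. An agent starts at $x_0\in\mathbb R^2$ and must reach the origin without touching any obstacle. Units are chosen so that the speed and the radius $r_0$ both equal 1. We write $B(x,r)$ for an open disc, $A^r$ for the closed $r$-neighbourhood of a set $A$, and $S$ for the rotation by $\pi/2$.

A compact set $A$ is *admissible* if it is bounded by a $C^{1,1}$ Jordan curve whose curvature is at most 1 in absolute value, and $B(p+n_p,1)\cap A=\emptyset$ for each $p\in\partial A$. Here $n_p$ is the outward unit normal. The agent obeys

$$\dot x=e(\theta):=(\cos\theta,\sin\theta),\qquad \dot\theta=u,\qquad |u|\le M=1/r_a ,$$

and its initial heading is arbitrary.

**Assumption 1.** There are finitely many obstacles and, for given $g>0$ and $r_c\ge3r_a$:

1. each obstacle is admissible;
2. points of different obstacles are at distance at least $g$;
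3. no obstacle meets $B(x_0,r_c)$ or $B(0,r_c)$.

In [1] the separation is written as a Hausdorff distance, but it is used in the sense of condition 2.

The sensor is a ray at angle $\phi$ from the velocity, with $\phi(0)=0$ and $|\dot\phi|\le\gamma$. The depth $d$ is the distance along the ray to the first obstacle, truncated at $d_m$. The agent receives a reading $\hat d$ with $|\hat d-d|\le\delta$, and the error is otherwise arbitrary. A *controller* is a deterministic causal rule using the readings, the exact state of the agent and the above parameters.

Theorem 1 of [1] treats $M=5$, $g=8/5$ and $d_m=r_c=4/5$, with a sensor that also reports the tangent of the obstacle. It gives arrival in $B(0,\epsilon)$ under an unspecified noise level and in an unspecified time. Matveev, Hoy and Savkin [2] navigate a single maze-like obstacle using only the target's bearing and the distance to the nearest obstacle point. They need concavity radii above $4r_a$ and a range above $3r_a$. Savkin and Hoy [3] allow boundaries as curved as the agent's tightest turn, but rely on seeing tangent lines to the obstacles. Fridovich-Keil, Fisac and Tomlin [4] explore along routes from which the start can be regained. They prove probabilistic completeness *provided that* the target is safely explorable in this way.

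We borrow the return to the start from [4], frontier exploration from [5], the use of taut paths from [3], sliding-mode tracking with a side ray from [6], and loitering circles from [7]. The main new step is Lemma 5. It shows that, until the target is accessible, some safe round trip always touches the unexplored region, even if the passages are too narrow to turn in.

## 2 Control Algorithm

Let $M>1$. Decreasing $r_0$ preserves admissibility, so we may take $\min(r_0,2r_a)$ as the unit of length and assume $1<M\le2$. This convention applies everywhere to the first algorithm, but not to that of §2.2. Put

$$m=\min(M-1,g,d_m),\quad \lambda=10^{-10}m,\quad h=\lambda^4,\quad \eta=\frac h{100},\quad \tau=10^{-3}\lambda^3,\quad \delta=10^{-6}\lambda^6. \tag{1}$$

The numerical constants are not optimized.

We use one elementary manoeuvre, the *shift*. An agent circling to the left about $c$ waits until its heading is that of $c'-c$, goes straight for a distance $|c'-c|$, and resumes circling, now about $c'$. It stays in the convex hull of the two turning discs. In particular, it can change its heading at $x_0$ arbitrarily without leaving $\overline B(x_0,2r_a)$.

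The agent first circles while turning the sensor to $\phi=-\pi/2$. The sensor then points to the right for the rest of the mission, which proceeds in stages $k=0,1,\dots$, each beginning at $x_0$.

The agent stores an admissible *model* $\hat O$ of every obstacle $O$ that it has mapped. It also stores a bounded set $C_k$ that no unmapped obstacle meets. Initially $C_0=B(x_0,3r_a)\cup B(0,3r_a)$. A *candidate* is any admissible set disjoint from $C_k$, and $W_k$ is the union of all candidates.

To obtain a region with a regular boundary, set $h_k=(2+2^{-k})h$ and take a closed disc $B$ containing $\overline{C_k}$ in its interior. By compactness there are finitely many candidates $A_j$ and radii $b_j\in(h_{k+1},h_k)$ with

$$\{x\in B:\operatorname{dist}(x,W_k)\le h_{k+1}\}\subset Z_k:=\bigcup_j\operatorname{int}A_j^{b_j}. \tag{2}$$

By Sard's theorem we can increase the radii slightly, one at a time, so that the curves $\partial A_j^{b_j}$ cross transversally and have no triple points. Remove from the plane the set $Z_k$ and the interiors of all the sets $\hat O^h$. Let $X_k$ be the component of $x_0$ in what remains. Its boundary curves of the form $\partial\hat O^h$ are *walls*, and the others are *frontiers*.

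A *round trip* is a $C^{1,1}$ path in $X_k$ from $x_0$ to $x_0$ with curvature at most $M$. Its initial and final headings may differ. The reverse of a round trip is again a round trip.

### 2.1 Controller Modes

If $0\in X_k$, the agent adjusts its heading and follows a shortest path in $X_k$ to the origin. Otherwise it uses the following modes.

**(i) Probing.** Lemma 5 supplies a round trip tangent to a frontier at a point $q$. Let $\nu$ be the unit normal at $q$ pointing out of $X_k$. The agent adjusts its heading and follows the trip in the direction for which the sensor points along $\nu$ at $q$. Let $t_0$ be the time at which it passes $q$, and let $\hat d_j$ be the reading at $t_j=t_0+j\tau$, for $j\ge-1$.

If $\hat d_0\ge5h$, the agent completes the trip, and the stage ends with

$$C_{k+1}=C_k\cup[q,q+4h\nu]. \tag{3}$$

Otherwise it enters mode (ii).

**(ii) Locking.** The agent stays on the trip until the first $j\ge0$ at which

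$$\hat\sigma_j:=\hat d_j-h+\lambda\,\frac{\hat d_j-\hat d_{j-1}}\tau\ \ge 0 .$$

**(iii) Tracking.** On $[t_j,t_{j+1})$ the agent applies $u=-M\operatorname{sgn}\hat\sigma_j$, with $\operatorname{sgn}0=1$. Let $t'$ be one time unit after this mode begins. Let $t''$ be the first time $t\ge t'+1$ with $|x(t)-x(t')|\le6\eta$. Tracking ends at $t''+1$.

**(iv) Unlocking.** The agent chooses a model $\hat O$ that fits its path on $[t',t''+1]$, as specified in §A.3, and sets

$$C_{k+1}=C_k\cup\hat O^{10h}. \tag{4}$$

It merges onto the wall $\partial\hat O^h$ and follows it to a point where a round trip of $X_{k+1}$ touches it. It then returns to $x_0$ along that trip, in whichever direction matches its heading.

### 2.2 Loitering

A simpler algorithm is available when $r_a<r_*:=\min(1,g/2,r_c)$. Put

$$d_*=\min\left(d_m,\sqrt{r_*^2-r_a^2}\right),$$

and, in place of (1), allow any $\delta<d_*/2$. Define

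$$\ell=\frac{d_*}2-\delta,\quad R_1=\sqrt{r_a^2+\ell^2},\quad R_2=\sqrt{r_a^2+(d_*-\ell)^2},\quad a=\tfrac12\min(r_a,\,R_1-r_a,\,r_*-R_2).$$

Then $r_a<R_1\le R_2<r_*$.

The sensor stays at $\phi=0$. Tile the plane by squares of side $a$, one of them centred at $x_0$. To *test* a square, the agent makes one revolution of radius $r_a$ about its centre. The square is *blocked* if some reading during the revolution is at most $\ell+\delta$. No square is tested twice. The agent moves between neighbouring squares by shifts and simulates the algorithm Bug1 of [8] on the blocked squares, as detailed in §A.5.

## 3 Main Result

Below, $C$ denotes absolute constants.

**Theorem 1.** *Fix $g,d_m,\gamma>0$ and $r_c\ge3r_a$.*

*(a) Let $M>1$, with units and $m,h,\delta$ as in (1). For every $x_0$, every terrain satisfying Assumption 1 and all sensor errors bounded by $\delta$, the controller of §2.1 stays at distance at least $h/2$ from the obstacles. After finitely many switches it achieves $x(T)=0$, with*

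$$T\le\frac\pi{2\gamma}+C\,\frac{R^4}{m^{12}} .$$

*Here $R\ge1$ is any radius such that $\overline B(0,R)$ contains $x_0$ and the obstacles. The controller does not know $R$.*

*(b) Let $M\le1$ and $\epsilon>0$. There are a start $x_0$ and two terrains satisfying Assumption 1, each with one obstacle, such that no controller reaches $B(0,\epsilon)$ without collision in both. This holds even if the agent sees all of $B(x(t),d_m)$ without noise.*

*Proof of (a).* We show by induction that at the beginning of each stage:

- **(I1)** every mapped obstacle satisfies $O\subset\hat O^{h/4}$ and $\hat O\subset O^{h/4}$;
- **(I2)** no unmapped obstacle meets $C_k$;
- **(I3)** $C_k\subset\overline B(0,7R)$.

These hold for $k=0$. Assume them at stage $k$. By Lemma 4, motion in $X_k$ has the required clearance, and the final path is feasible if $0\in X_k$. Otherwise Lemma 5 gives a probe.

If $\hat d_0\ge5h$, the true depth exceeds $4h$, so (3) preserves (I2). It preserves (I3) by Lemma 5.

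If $\hat d_0<5h$, the ray meets an obstacle $O$ within distance $6h$. The point $q$ is within $3h$ of a candidate. By (4) it is therefore farther than $7h$ from every model, and by (I1) the obstacle $O$ is unmapped. Lemmas 1–3 show that the agent maps $O$ safely, preserves (I1)–(I3) and returns to $x_0$.

It remains to count the stages. The obstacles are more than $h$ apart, so at most $CR^2/h^2$ stages end with (4).

Suppose that a stage ending with (3) uses $(q,\nu)$, and that a later stage uses $(q',\nu')$ with $|q-q'|\le h/10$ and $|\nu-\nu'|\le1/100$. Some candidate $A$ of the later stage has a boundary point $p'=q'+b\nu'$, where $2h<b<3h$, with tangent perpendicular to $\nu'$. This point is within $0.13h$ of $q+b\nu$. The arc of $\partial A$ extending for length $h/2$ on either side of $p'$ makes an angle below $1/10$ with $\nu^\perp$. It therefore crosses $[q,q+4h\nu]$, which a candidate cannot do after (3).

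Packing in $\overline B(0,7R)\times\mathbb S^1$ now shows that at most $CR^2/h^2$ stages end with (3). By Lemmas 3–5, each stage takes time at most $CR^2/h$. Since $h=(10^{-10}m)^4$, the bound on $T$ follows. ∎

*Proof of (b).* Let $L=10(d_m+r_c+\epsilon)$, and note that $r_c\ge3r_a\ge3$. Use coordinates $(\xi_1,\xi_2)$ in which the start is $(0,0)$ and the target is $(0,10L)$. From the square $[-4L,4L]^2$ remove

- the chamber $(-L,L)^2$;
- the channel $\{\xi_1>-3L,\ |\xi_2|<1\}$;
- the disc $B((-3L,0),1)$.

Round all corners with arcs of radius 1. The result is admissible. Its chamber has two exits of width 2, one open and one a dead end. The second terrain is its mirror image in $\xi_1=0$.

The terrains agree on $|\xi_1|\le3L$, so the agent behaves identically in both until it first reaches $|\xi_1|=2L$. It must reach this set in order to escape, and in one of the terrains it is then in the dead end.

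Before it can return to the chamber, $|\xi_1|$ attains a local maximum of at least $2L$, say at time $t_*$. The heading at $t_*$ is perpendicular to the channel. For $|t-t_*|\le\pi r_a/2$ the agent remains in the channel or its cap, $\dot\xi_2$ does not change sign, and $|\dot\xi_2|\ge\cos((t-t_*)/r_a)$. Thus $\xi_2$ changes by at least $2r_a\ge2$, contradicting $|\xi_2|<1$. ∎

**Theorem 2.** *Suppose that $M>1$ and $g>2r_a$, and let $d_*$ and $a$ be as in §2.2. For every $\delta<d_*/2$ and every terrain satisfying Assumption 1, the loitering controller reaches the origin without collision in time*

$$T\le Cr_a\left(1+\frac{|x_0|}a+\frac P{a^2}\right),$$

*where $P$ is the total perimeter of the obstacles. It never moves the sensor and only compares readings with one threshold. For $\delta\ge d_m/2$, no controller succeeds for all starts, terrains and errors. The noise threshold is therefore exactly $d_m/2$ whenever $d_m^2+r_a^2\le r_*^2$.*

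The proof is in §A.5.

## 4 Numerical Examples

For the parameters of [1] we have $r_a=0.2$, $r_*=0.8$ and $d_*=\sqrt{0.6}$. Theorem 2 certifies all depth errors up to $0.387r_0$, whereas errors of $0.4r_0$ defeat every controller that uses depth alone. The depth error reported as tolerable in the simulations of [1], without a guarantee, is $0.0075r_0$.

Keep $g=8/5$ and $d_m=4/5$, and let $M$ vary with $r_c\ge3r_a$. Theorem 2 then covers $M>5/4$, Theorem 1(a) adds $1<M\le5/4$, and Theorem 1(b) excludes the rest.

The constants in (1) are far too conservative for practical use, and we make no claim about the cost of computing $X_k$ or the models.

## A Derivations

An admissible set $A$ has reach at least 1, which gives the usual collar coordinates [9, §4]. Each point at distance $z\in(0,1)$ from $A$ is uniquely of the form $f(s)+zn(s)$, where $f$ parametrizes $\partial A$ by arclength. The coordinates are locally bi-Lipschitz, and the stretch factor in the $s$ direction lies in $[1-z,1+z]$. For $r<1$, the set $A^r$ is a closed Jordan domain whose boundary has curvature at most $1/(1-r)$.

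Let $\mathbf t=-Sn$ and define $\alpha$ by $e(\theta)=\cos\alpha\,\mathbf t+\sin\alpha\,n$. Thus $\alpha=0$ means that the agent moves parallel to $\partial A$ with $A$ on its right. Almost everywhere,

$$\dot z=\sin\alpha,\qquad\dot\alpha=u+w,\qquad|w|\le\frac1{1-z}. \tag{5}$$

For $M\le2$ and $z\le1/2$ this gives $|\ddot z|\le4$.

### A.1 Tracking

Take $z$ and $\alpha$ relative to the detected obstacle $O$, and put

$$\sigma=z-h+\lambda\dot z,\qquad K=\{h/2\le z\le10\lambda^3,\ |\alpha|\le20\lambda^2\}.$$

We first bound the measurement error in $K$. In the frame $(\mathbf t,n)$ at the nearest point, $\partial O$ contains the graph of a function $F$ with $|F(\xi)|\le\xi^2$ for $|\xi|\le1/2$. The ray starts at $(0,z)$ with direction $(\sin\alpha,-\cos\alpha)$. After length $z(1+\alpha^2)$ its height is at most $-z\alpha^2/3$, and its abscissa satisfies $\xi^2\le z\alpha^2/3$. It has therefore met the graph. This length is below $d_m$, and other obstacles are too far away to interfere. Hence

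$$0\le d-z\le z\alpha^2\le4000\lambda^7\le\delta .$$

If the state is in $K$ on $[t_{j-1},t_j]$, it follows that

$$|\hat\sigma_j-\sigma(t_j)|\le2\delta+\frac{4\lambda\delta}\tau+2\lambda\tau<\eta. \tag{6}$$

**Lemma 1.** *Suppose that tracking begins with $2h<z\le6h$, $|\dot z|\le7\lambda^2$ and $\sigma\ge-\eta$, and that the state was in $K$ during the preceding sampling period. Then it remains in $K$ throughout tracking, and from time $t'$ onwards*

$$|z-h|\le3\eta,\qquad|\alpha|\le6\eta/\lambda. \tag{7}$$

*Proof.* By (5), $\dot\sigma=\dot z+\lambda(u+w)\cos\alpha$. In $K$, with $u=\pm M$, we obtain

$$\dot\sigma\operatorname{sgn}u\ge\frac{\lambda m}2-20\lambda^2\ge\lambda^2,\qquad|\dot\sigma|\le5\lambda .$$

Thus $\sigma$ changes by at most $5\lambda\tau=\eta/2$ in one period. If $|\sigma(t_j)|\ge\eta$, then (6) shows that $|\sigma|$ decreases at rate at least $\lambda^2$ throughout that period. Otherwise $|\sigma|\le2\eta$ throughout it.

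Initially $\sigma\le9\lambda^3$. As long as the state is in $K$, we therefore have $-2\eta\le\sigma\le9\lambda^3$, and $|\sigma|\le2\eta$ after half a time unit.

The variable $y=z-h$ solves $\lambda\dot y=\sigma-y$. Hence $-2\eta\le y\le9\lambda^3$ and $|\dot y|\le10\lambda^2$. These bounds keep the state in the interior of $K$, so it never leaves $K$. For $t\ge t'$,

$$|y|\le2\eta+9\lambda^3e^{-1/(2\lambda)}\le3\eta,\qquad|\sin\alpha|=\frac{|\sigma-y|}\lambda\le\frac{5\eta}\lambda ,$$

which implies (7). ∎

### A.2 Locking

**Lemma 2.** *Locking ends before the round trip does, and the hypotheses of Lemma 1 then hold.*

*Proof.* Since $O$ is unmapped, Lemma 4 gives $z>2h$ on the entire trip. At both ends of the trip, $z\ge3r_a\ge3/2$. If $z(t)\le6h$, the trip is therefore defined on $[t-1/4,t+1/4]$, and $z<1/2$ there. Taking $s=-\dot z(t)/4$ in

$$0<z(t+s)\le z(t)+\dot z(t)s+2s^2$$

gives $|\dot z(t)|\le\sqrt{48h}<7\lambda^2$.

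At $t_0$ we have $z\le d<6h$, so $\alpha$ is close to $0$ or to $\pi$. If it were close to $\pi$, the first $6h$ of the ray would lie in the exterior tangent disc and would miss $O$. Hence $\alpha$ is close to $0$. Since $|\ddot z|\le4$, the state is in $K$ on $[t_{-1},t_0]$.

Whenever $\hat\sigma_j<0$, (6) and $z>2h$ give $\lambda\dot z(t_j)<-0.99h$. Over the next period, $\lambda\dot z$ changes by at most $4\lambda\tau=0.004h$. By induction, $z$ decreases and the state stays in $K$ for as long as locking continues. The trip ends with $z\ge3/2$, so locking must end earlier. At that moment $\hat\sigma_j\ge0$, and (6) gives $\sigma\ge-\eta$. ∎

### A.3 Unlocking

The model $\hat O$ is any admissible set relative to which the recorded path satisfies (7) on $[t',t''+1]$. By Lemma 1, $O$ itself qualifies, so a model exists.

**Lemma 3.** *Tracking and unlocking take time at most $CR^2/h$, keep clearance at least $h/2$, and end at $x_0$ with (I1)–(I3) valid at stage $k+1$.*

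*Proof.* Under (7), the nearest boundary point advances at a speed between $1/2$ and $2$. The perimeter $P_O$ of $O$ is at least $2\pi$. It is at most $CR^2$, because the collar $0<z<1/2$ has area at least $P_O/4$. After one lap the agent is on the same normal as at $t'$, and so within $6\eta$ of $x(t')$. Hence $t''\le t'+2P_O$.

*Accuracy of the model.* Let $A$ be either $O$ or $\hat O$. The disc $\overline B(x(t'),6\eta)$ lies in the collar of $A$. The advance of $s$ on $[t',t'']$ is therefore within $12\eta$ of a multiple of the perimeter of $A$. This advance is at least $1/2$, so the multiple is positive. By time $t''+1$ the nearest point has thus covered all of $\partial A$.

By (7), the nearest point is always within $4\eta$ of $x-hSe(\theta)$, which does not depend on $A$. So $\partial O$ and $\partial\hat O$ are within Hausdorff distance $8\eta<h/4$. The complement of $\hat O^{h/4}$ is connected and unbounded and misses $\partial O$, so it misses $O$. The symmetric argument completes (I1). Since $\hat O^{10h}\subset O^{11h}$ and $11h<g$, the update (4) preserves (I2) and (I3).

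*Merging.* Now take $y=z-h$ relative to $\hat O$. Let $y_*$ be the cubic polynomial on $[0,\lambda]$ that joins the current $(y,\dot y)$ to $(0,0)$. The Hermite formula and (7) give

$$|y_*|\le9\eta,\qquad|\ddot y_*|\le42\eta/\lambda^2=0.42\lambda^2 .$$

Set $\alpha=\arcsin\dot y_*$ and solve $\dot x=\cos\alpha\,\mathbf t(x)+\sin\alpha\,n(x)$, whose right side is Lipschitz in $x$. By (5), this path needs only $|u|\le\lambda^2+(1-2h)^{-1}\le M$. It ends tangent to the wall and stays at distance at least $h-9\eta-h/4>h/2$ from $O$. During tracking and merging, the other obstacles are at distance at least $g-10\lambda^3>h$.

*Return.* By (2), points of $X_k$ are farther than $h_{k+1}$ from $W_k$. Since $W_{k+1}\cup O\subset W_k$, they lie in neither $Z_{k+1}$ nor $\hat O^h$. Thus $X_k\subset X_{k+1}$.

The connected collar $\{h\le\operatorname{dist}(\cdot,\hat O)\le7h\}$ contains the probing point $q\in X_k$. It misses $Z_{k+1}$ by (4), and it misses the $h$-neighbourhoods of the other models. Hence it lies in $X_{k+1}$, and $\partial\hat O^h$ is a wall of $X_{k+1}$. Lemma 4 gives a round trip tangent to this wall and bounds the lengths of both. ∎

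### A.4 Probing

Consider a closed connected planar region bounded by finitely many disjoint, piecewise $C^{1,1}$ Jordan curves. Suppose that their curvature is at most $M$ and that all corners have interior angle less than $\pi$. A *geodesic* is a locally shortest path in the region. We use two standard facts.

**(G1)** Away from its endpoints, a geodesic avoids corners and is $C^{1,1}$ with curvature at most $M$. It is straight in the interior of the region. Near a contact with the boundary, it lies weakly on the side of the common tangent into which the outward normal of the region points.

Indeed, a path through a corner of angle less than $\pi$ can be shortened. Near any other boundary point the region is an epigraph, and a shortest path is a segment or the graph of a least concave majorant. Its direction is Lipschitz, agrees with that of the boundary on the contact set, and is locally constant elsewhere.

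**(G2)** A geodesic is shortest in its homotopy class with fixed endpoints, and a closed geodesic is shortest in its free homotopy class. In a compact region, each such class has a shortest member.

The first statement holds because the region is locally CAT(0) in its intrinsic metric [10], so that its universal cover is CAT(0) [11, II.4 and II.6]. The second follows from the Arzelà–Ascoli theorem.

In the next two lemmas we assume (I1)–(I3).

**Lemma 4.** *The set $X_k$ is a region of the above kind, with $\overline B(x_0,2r_a)\subset X_k\subset\overline B(0,7R)$. Its points are farther than $2h$ from unmapped obstacles and at distance at least $3h/4$ from mapped ones. Its boundary length and intrinsic diameter are at most $CR^2/h$. Each inner boundary curve is touched by a geodesic round trip of length at most $CR^2/h$.*

*Proof.* Every point outside the closed convex hull of $C_k$ lies in a closed unit disc that misses $C_k$, and so belongs to $W_k$. By (2), $X_k$ lies in that hull. The inclusions and clearances now follow from (2), (I1)–(I3) and $C_0\subset C_k$.

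The walls are disjoint from each other and, by (4), from $\overline{Z_k}$. Corners arise only at transversal crossings, so their interior angles are less than $\pi$. All boundary arcs have curvature at most $(1-3h)^{-1}\le M$.

At each boundary point other than a corner, there is a tangent open disc of radius $h$ outside $X_k$. The outward normal segments of length $h/2$ are therefore pairwise disjoint. They sweep an area of at least $h\Lambda/4$, where $\Lambda$ is the boundary length. Hence $\Lambda\le CR^2/h$.

To join two points of $X_k$, follow the segment between them. Whenever it meets a boundary curve, follow that curve to its last intersection with the segment. Each curve is used at most once, so the length is at most $14R+\Lambda$.

For an inner boundary curve $J$, go from $x_0$ to $J$ in this way, pass once around $J$, and retrace the path. Take a shortest loop at $x_0$ in this homotopy class. It is nonconstant, since it winds around the inside of $J$. If it missed $J$, it would remain a geodesic after the inside of $J$ is added to the region. There it is contractible, which contradicts (G2). It therefore touches $J$, and by (G1) it is a round trip. ∎

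**Lemma 5.** *If $0\notin X_k$, there is a round trip of length at most $CR^2/h$ that is tangent to a frontier at a point $q$ with $[q,q+4h\nu]\subset\overline B(0,7R)$. Its construction does not use $R$.*

*Proof.* A closed $C^{1,1}$ curve in $X_k$ of curvature at most $M$ can be *inserted* into any round trip to which it is tangent: we traverse it once in the matching direction. By Lemma 4, each wall can be inserted into a round trip. Let $\Gamma$ be the outer boundary of $X_k$, and let $D$ be the closed domain that it encloses. Since $X_k$ lies outside every wall, $\Gamma$ is a frontier.

*Step 1.* If some inner boundary curve is a frontier, Lemma 4 gives a geodesic round trip touching it. Assume from now on that all inner curves are walls. The origin is inside no wall, so $0\notin D$.

*Step 2.* Suppose that there is at least one wall. Let $\beta$ be a shortest closed curve in $X_k$ freely homotopic to $\Gamma$. It touches a wall, since otherwise it would be a nonconstant closed geodesic in the simply connected region $D$. Inserting first that wall and then $\beta$ gives a round trip containing $\beta$. If $\beta$ touches $\Gamma$, this is the required trip.

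Otherwise $\beta$ is a closed geodesic in the region $Y$ obtained from the plane by removing only the insides of the walls. Let $G$ be the convex hull of the walls. Both $\Gamma$ and $\partial G$ are freely homotopic in $Y$ to a large circle. By (G2), $\beta$ is no longer than $\partial G$.

On the other hand, $\beta$ winds around the inside of every wall, so its convex hull contains $G$. A closed curve whose convex hull contains $G$ is at least as long as $\partial G$, with equality only for $\partial G$ itself. Hence $\beta=\partial G$.

If there is no wall, let $G$ be a turning disc with $x_0$ on its boundary. In both cases $G\subset D$ is convex and contains all the walls, and $\partial G$ is a closed $C^{1,1}$ curve contained in a round trip.

*Step 3.* Choose $p\in G$ and stretch $G$ towards the target:

$$G_s=\{x-tp:\ x\in G,\ 0\le t\le s\}.$$

The curve $\partial G_s$ consists of the rear part of $\partial G$, a translate of its front part, and two tangent segments. It has curvature at most $M$, and it is tangent to $\partial G$ at a point where $x\cdot p$ is maximal.

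Since $0\in G_1\setminus D$, there is a largest $s<1$ with $G_s\subset D$. For this $s$, the curve $\partial G_s$ meets $\Gamma$ and lies in $D\setminus\operatorname{int}G\subset X_k$. Being $C^1$, it cannot pass through a corner, so it is tangent to $\Gamma$ at some point $q$. Insert it into the trip containing $\partial G$. At most three curves have been inserted, each of length at most $CR^2/h$.

*Step 4.* It remains to locate the segment. In Step 3 we have $G\subset\overline B(0,R+2)$, so $|q|\le2R+4$, which suffices.

If the trip came from Step 1 or 2, take $q$ farthest from the origin among the frontier contacts of the geodesic found there. There is nothing to prove if $|q|\le R+1$. Otherwise, a farthest point of the whole geodesic is not $x_0$ and is not on a wall. Nor is it in the interior of $X_k$, where the geodesic is straight. It is therefore a frontier contact, so $q$ is itself a farthest point. By (G1), $\nu=-q/|q|$, and the segment lies in $\overline B(0,|q|)\subset\overline B(0,7R)$. ∎

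### A.5 Loitering

*Proof of Theorem 2.* Call the distance from a point to the obstacles its *clearance*. Suppose that the turning disc about a tested centre $c$ is free of obstacles.

If the square is not blocked, every depth during the revolution exceeds $\ell$. The forward rays then sweep the annulus of radii $r_a$ and $R_1$, so $c$ has clearance at least $R_1$. If the square is blocked, some depth is at most $\ell+2\delta=d_*-\ell<d_m$, so $c$ has clearance at most $R_2$. For the analysis, call a square that is never tested blocked exactly when its centre has clearance at most $R_2$. Both implications then hold for all squares.

The agent first shifts its turning centre to $x_0$ and tests that square, which is unblocked because $r_c>R_2$. A shift between an unblocked centre $c$ and one of its eight neighbours stays in $\overline B(c,r_a+\sqrt2a)\subset B(c,R_1)$. This disc also contains the neighbour's turning disc. By induction, all such shifts and tests are safe.

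Enlarge every blocked square concentrically to side $6a/5$, and let $Q$ be their union. Its boundary consists of disjoint simple polygons. Put $r'=(r_*+R_2)/2<\min(1,g/2)$. The sets $O^{r'}$ are disjoint closed Jordan domains, so their complement is connected and unbounded. This complement contains $x_0$ and $0$, and it misses $Q$ because $r'-R_2\ge a$. The origin is therefore reachable from $x_0$ outside $Q$, and we may fill in the holes of $Q$.

Only blocked squares with an unblocked neighbour contribute to $\partial Q$. Their centres have clearance in $(r_a,R_2]$, so these squares lie in the collars $0<z<1$, whose total area is at most $2P$. Hence $\partial Q$ has length at most $10P/a$.

The algorithm Bug1 [8] leads a point that knows its position and senses contact to any reachable target. Its path has length at most the initial distance plus $3/2$ times the total perimeter, here at most $|x_0|+15P/a$.

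The agent simulates this point. It circles about the centre of the unblocked square containing the point and tests the untested neighbours, returning after each test. This determines $Q$ far enough to advance the point by path length $a/2$. The point is then in an unblocked square among these nine, to which the agent shifts. Each such step takes time at most $Cr_a$.

When the point reaches the origin, the turning centre is within $a\le r_a/2$ of it. A last shift inside $\overline B(0,2r_a)$ puts the origin on the turning circle. This proves arrival and the time bound.

Finally, let $\delta\ge d_m/2$. The constant reading $d_m/2$ is then possible in every terrain, and with this reading a controller follows the same path in all of them. Take $|x_0|>2r_c+2$. If the path reaches the origin, it first meets the perpendicular bisector of $[x_0,0]$. A unit disc centred at that meeting point satisfies Assumption 1 and causes a collision. ∎
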